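\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ci{\!\perp\!}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[]{Arbitrarily Sharp yet Not Sharp Bounds under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bound on a causal effect is called arbitrarily sharp if it is nearly attained by models that satisfy positivity and nearly reproduce the observed data distribution. We show that such a bound need not be sharp. For every $\epsilon>0$, we give a positive distribution of three binary variables at which the null effect is attainable in this approximate sense, although every model that satisfies positivity and reproduces the distribution exactly has a risk difference above $1-\epsilon$. At this distribution, the plug-in estimate of the lower bound falls below $\epsilon$ or above $1-\epsilon$, each with limiting probability $1/2$. We also prove that the two notions of sharpness agree exactly where the sharp bound is continuous. Finally, we determine all the confounding structures that guarantee agreement. They are those in which no measured variable has two non-redundant confounders.
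\end{abstract}

\maketitle

\begin{figure}[t]
\centering
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (1,1) (U) {$U$};
\path[->] (E) edge (D);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (-2,0) (Z) {$Z$};
\node at (0,0) (E) {$E$};
\node at (2,0) (D) {$D$};
\node at (-1,1) (W) {$W$};
\node at (1,1) (U) {$U$};
\path[->] (E) edge (D);
\path[->] (E) edge (Z);
\path[->] (U) edge (E);
\path[->] (U) edge (D);
\path[->] (W) edge (E);
\path[->] (W) edge (Z);
\end{tikzpicture}
\end{tabular}
\caption{An exposure with one outcome and with two. The confounders $U$ and $W$ are unmeasured and independent.}\label{fig:graphs}
\end{figure}

\section{Introduction}

A bound on a causal effect is sharp if no better bound follows from the assumptions and the observed data distribution. The worst case behind a bound often has a confounder that determines the exposure, which the positivity assumption forbids. \citet{Pena2022}, hereafter JP, deals with this by adding a little noise to the worst case. The noise moves the observed data distribution slightly, and JP calls the resulting guarantee arbitrary sharpness. The same standard is used by \citet{Sjolander2024} and \citet{Pena2024}. It is natural to expect that the small change in the distribution can always be undone at a small cost, so that an arbitrarily sharp bound is sharp. To our knowledge, this has not been examined.

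In this work, we show that the expectation is wrong, and we determine which confounding structures justify it. It fails as soon as JP's basic graph is given a second outcome with a confounder of its own. The gap between the two notions can then be almost the whole width of JP's interval, which is the most it could be. Thus, positivity given the unmeasured confounders can by itself identify the sign of an effect. On the other hand, a confounding structure rules out such gaps for all arrows, levels and effects if and only if it is quasi-Markovian, i.e. no measured variable has two non-redundant confounders.

The closest earlier work concerns the computation of bounds. \citet{BalkePearl1997} and \citet{Sachs2023} use linear programs, \citet{Zhang2022} and \citet{Duarte2024} use polynomial programs for general graphs, and \citet{Bellot2026a} characterizes when a linear program suffices for graphs with at most two confounders per district. These programs range over all models, with or without positivity. We show that this yields the widest arbitrarily sharp bounds, and that they can jump at an interior distribution. It is classical that the value of a non-convex program can jump \citep{Bank1982}, and poor overlap in the measured variables is a known source of instability in causal estimates \citep{Bellot2026b}. In our example, however, all the measured variables are binary and all their configurations have positive probability. Its graph is the unrelated confounding model of \citet{Evans2012}, whose compatible distributions are studied by \citet{Lauand2022}.

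Section \ref{sec:notions} defines the two notions of sharpness and relates them to continuity. Section \ref{sec:second} derives the counterexample, and Section \ref{sec:numerical} puts numbers on it. Section \ref{sec:estimation} draws the consequences for estimation. Section \ref{sec:graphs} characterizes the confounding structures, and Section \ref{sec:discussion} discusses the scope of the results. The theorems are stated and proven in Appendix A.

\section{Sharp and Arbitrarily Sharp Bounds}\label{sec:notions}

Consider an acyclic causal graph, interpreted as a non-parametric structural equation model with independent errors. It has a finite set $V$ of measured variables, each with finitely many levels and at least two. It also has finitely many unmeasured confounders, which have no parents and are mutually independent. We write $\pa(v)$ for the measured parents of $v \in V$, and $u$ for a joint value of the confounders. Without loss of generality, every $v$ has at least one unmeasured parent, possibly shared with no other variable.

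A \emph{model} consists of a categorical distribution for each confounder, with any number of levels, and a mechanism $f_v(x_v | x_{\pa(v)}, u)$ for each $v$, which depends on $u$ only through the parents of $v$. Levels of probability zero are discarded. Each distribution $f_v(\cdot | x_{\pa(v)},u)$ must belong to a set $K_v$. This is the whole probability simplex, except that for a binary outcome $D$ we may require
\[
m \leq f_D(1 | x_{\pa(D)}, u) \leq M
\]
for given $0 \leq m < M \leq 1$. These are JP's sensitivity parameters, read as conservative values (see Appendix B). A model is \emph{positive} if every $f_v(\cdot | x_{\pa(v)},u)$ lies in the relative interior of $K_v$. Let $\PP$ be the set of distributions of $V$ that positive models generate.

The \emph{moments} of a model are the finitely many numbers
\[
\sum_u p(u) \prod_{v \in S} f_v(x_v | y^v, u)
\]
where $S \subseteq V$, $x_v$ is a level of $v$, and $y^v$ is a configuration of $\pa(v)$. They include the observed data distribution. An \emph{effect} $\tau$ is a real function of the moments that is continuous wherever the observed data distribution is positive. Writing $D_e$ for the counterfactual outcome under $E=e$, examples are
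\[
RD^{true}=p(D_1=1)-p(D_0=1) \quad \text{and} \quad RR^{true}=\frac{p(D_1=1)}{p(D_0=1)}
\]
as well as the natural direct and indirect effects on the difference scale. We only discuss lower bounds, since upper bounds are lower bounds for $-\tau$.

The vector of moments is affine in the distribution of any one confounder. By Carath\'eodory's theorem, we can therefore reduce each confounder to a bounded number of its levels without changing the moments \citep{Rosset2018}. So, the set of moment vectors is compact and semialgebraic. The moment vectors of positive models form a semialgebraic subset. This subset is dense, because any model can be \emph{smoothed} by moving each mechanism slightly towards the centre of $K_v$.

For $p \in \PP$, the sharp lower bound is
\[
LB^s(p) = \inf \{ \tau(\theta) : \theta \text{ is a positive model that generates } p \}.
\]
A number not exceeding $LB^s(p)$ is an arbitrarily sharp lower bound if it is the limit of $\tau$ along positive models whose observed data distributions converge to $p$. The smallest such number is
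\[
LB^a(p) = \lim_{\delta \downarrow 0} \, \inf \{ LB^s(p') : p' \in \PP, \, \|p'-p\| < \delta \}.
\]
Our question is thus whether $LB^a(p)=LB^s(p)$.

Theorem \ref{the:general} in Appendix A gives a first answer, valid for every graph. The bound $LB^a(p)$ is the minimum of $\tau$ over all the models that generate $p$, positive or not. Hence, the gap $LB^s(p)-LB^a(p)$ measures the identifying power of positivity. The gap vanishes if and only if $LB^s$ is continuous at $p$. For the effects listed above, it vanishes outside a set of lower dimension.

Note that JP asks for positivity of the exposure, and of the mediator if there is one, but not of the outcome. The resulting sharp bound lies between $LB^a$ and $LB^s$, so it is covered whenever we prove that these two coincide. Moreover, the counterexample below only uses positivity of the exposure.

\section{Bounds with a Second Outcome}\label{sec:second}

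Consider the graph to the right in Figure \ref{fig:graphs}, with $E$, $Z$ and $D$ binary. We take $m=0$ and $M=1$ for now, and write $p_{ezd}=p(E=e,Z=z,D=d)$. Fix $0<t\leq 1/4$, let $s=t/20$, and let $p^*$ be the distribution in Table \ref{tab:p}. We show that $p^*$ is compatible with $RD^{true}=0$, but that $RD^{true} \geq 1-2.3t$ under \emph{exposure positivity}, i.e. if $p(E=e|U=u,W=w)>0$ for all $e$, $u$ and $w$.

\begin{table}[t]
\caption{The distribution $p^*$, in general and for $t=0.2$.}\label{tab:p}
\centering
\small
\begin{tabular}{cc|cc|ll}
$Z$ & $D$ & $E=0$ & $E=1$ & $E=0$ & $E=1$\\
\hline
0 & 0 & $(1-t)/2$ & $ts(1-s)/4$ & 0.4 & 0.000495\\
0 & 1 & $(1-t)s/2$ & $[(1-t)(1-s)+ts^2]/2$ & 0.004 & 0.39601\\
1 & 0 & $ts(1-s)/2$ & $t(1-s)^2/2$ & 0.00099 & 0.09801\\
1 & 1 & $t/2$ & $ts(1-s)/4$ & 0.1 & 0.000495
\end{tabular}
\end{table}

Let $X_e=(Z_e,D_e)$, $x=p(Z_0=1)$ and $y=p(D_0=1)$. The graph implies that
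\begin{equation}\label{eq:indep}
(Z_0,Z_1) \ci (D_0,D_1)
\end{equation}
and $(Z,D)=X_E$ by counterfactual consistency.

We first build a model with null effect. Let $W=(Z_0,Z_1)$ and $U=(D_0,D_1)$, where $Z_1=0$ whenever $Z_0=0$, and
\[
p(Z_1=0|Z_0=1)=p(D_1=1|D_0=0)=r, \qquad p(D_1=0|D_0=1)=\gamma.
\]
Let $E=1$ if $X_0=X_1=01$, and also if $X_0=10$ and $X_1 \in \{01,10\}$. If $X_0=10$ and $X_1$ is $00$ or $11$, let $E=1$ with probability $\kappa_0$ or $\kappa_1$, respectively. Otherwise, let $E=0$. Then,
\begin{equation}\label{eq:null}
\begin{gathered}
p_{000}=(1-x)(1-y), \qquad p_{011}=xy, \qquad p_{001}=(1-x)y\gamma,\\
p_{110}=x(1-y)(1-r)^2,\\
(p_{100},p_{111},p_{010})=x(1-y)r(1-r) \, (\kappa_0,\kappa_1,2-\kappa_0-\kappa_1)
\end{gathered}
\end{equation}
and $RD^{true}=(1-y)r-y\gamma$. The choice $x=t$, $y=\kappa_0=\kappa_1=1/2$ and $r=\gamma=s$ gives $p^*$ and $RD^{true}=0$. By smoothing, we obtain positive models whose observed data distribution is as close to $p^*$ as we wish, and whose effect is as close to null as we wish.

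We now turn to an arbitrary model. For later use, let it generate a distribution $p$ that is near $p^*$ but not necessarily equal to it. Let $T$ be the smaller root of
\[
T(1-p_{000}-p_{011}-T)=p_{000}p_{011}
\]
and define
\begin{equation}\label{eq:phi}
g=p_{010}+p_{100}+p_{111}, \qquad b=T-g-p_{110}, \qquad \phi=b \, p_{110}-g^2/4.
\end{equation}
At $p^*$, the roots are $t/2$ and $(1-t)/2$, and we have that
\[
T=t/2, \qquad g=ts(1-s), \qquad b=ts^2/2, \qquad \phi=0.
\]
So, these four quantities are smooth functions of $p$ near $p^*$, and $b>0$ there.

Let $\alpha=p(X_0=10)$ and $\alpha_{zd}=p(X_0=10,X_1=zd)$. By Equation \ref{eq:indep} and consistency,
\begin{equation}\label{eq:alpha}
\begin{split}
\alpha(1-p_{000}-p_{011}-\alpha) &\geq \alpha \, p(X_0=01)\\
&= p(X_0=00) \, p(X_0=11) \geq p_{000}p_{011}
\end{split}
\end{equation}
and, thus, $\alpha \geq T$. An individual with $X_0=10$ is recorded in the cell $010$ if unexposed, and in the cell given by $X_1$ if exposed. Therefore,
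\begin{align*}
\alpha_{00}+\alpha_{11} &\leq g\\
\alpha_{00}+\alpha_{11}+\alpha_{10} &\leq g+p_{110}-p(E=0,X_0=10,X_1=01).
\end{align*}
Subtracting these inequalities from $\alpha \geq T$ gives $\alpha_{01}+\alpha_{10} \geq b+p_{110}$ and
\begin{equation}\label{eq:a01}
\alpha_{01} \geq b + p(E=0,X_0=10,X_1=01).
\end{equation}
Equation \ref{eq:indep} also implies that $\alpha_{01}\alpha_{10}=\alpha_{00}\alpha_{11} \leq g^2/4$. Consequently,
\begin{equation}\label{eq:key}
(\alpha_{01}-b)(\alpha_{10}-b) \leq g^2/4-b(b+p_{110})+b^2=-\phi.
\end{equation}

Now, let $p=p^*$ and assume exposure positivity. Since $\alpha_{01} \geq b>0$ and $E$ is independent of $(X_0,X_1)$ given the confounders, the last term in Equation \ref{eq:a01} is positive. So, $\alpha_{01}>b$. Since $\phi=0$, Equation \ref{eq:key} forces
\begin{equation}\label{eq:branch}
\alpha_{10} \leq b.
\end{equation}
This is the only place where positivity is used.

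It remains to show that Equation \ref{eq:branch} implies a large effect when $p=p^*$. It gives $\alpha-\alpha_{01} \leq b+g \leq ts \leq 2s\alpha$ and thus, by Equation \ref{eq:indep},
\begin{equation}\label{eq:flip}
p(Z_1=1|Z_0=1) \leq 2s \quad \text{and} \quad p(D_1=0|D_0=0) \leq 2s.
\end{equation}
Let $\beta_{zd}=p(X_0=01,X_1=zd)$. If $X_1=10$, then $X_0=01$ or $Z_0=Z_1=1$ or $D_0=D_1=0$. Hence,
\[
\beta_{10} \geq p_{110}-4s \geq t/2-5s=t/4.
\]
Counting cells as before,
\[
\beta_{00}+\beta_{11} \leq p_{001}+p_{100}+p_{111} \leq s/2
\]
and $\beta_{00}+\beta_{11}+\beta_{10} \leq s/2+p_{110} \leq s/2+t/2$. Moreover, $\beta_{01}=\beta_{00}\beta_{11}/\beta_{10} \leq s^2/(4t) \leq s/2$. Adding up, we have that
\begin{equation}\label{eq:block}
(1-x)y \leq t/2+s.
\end{equation}
Finally, define
\begin{equation}\label{eq:h}
h(x)=\frac{t}{2x}+\frac{1-t}{2(1-x)}=1+\frac{(2x-1)(x-t)}{2x(1-x)}.
\end{equation}
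Since $xy \geq t/2$ and $(1-x)(1-y) \geq (1-t)/2$, we have that $h(x) \leq y+(1-y)=1$ and, thus, $x \leq 1/2$. Equations \ref{eq:block} and \ref{eq:flip} then give
\begin{equation}\label{eq:risks}
p(D_0=1)=y \leq t+2s=1.1t, \qquad p(D_1=0) \leq y+2s \leq 1.2t.
\end{equation}
Therefore,
\[
RD^{true} \geq 1-2.3t \quad \text{and} \quad RR^{true} \geq \frac{1-1.2t}{1.1t}.
\]

Theorem \ref{the:gap} in Appendix A shows that this conclusion is not vacuous: Positive models generate $p^*$ and every distribution near it. The theorem also extends the example to any $m<M$, with a gap of at least $(1-2.3t)(M-m)$ on the difference scale. No gap in this graph can exceed $M-m$, which is the width of JP's interval (see Appendix B). So, the example is extremal as $t$ tends to 0.

Note also that the null model is cut off from the positive models. Without positivity, the only alternative to Equation \ref{eq:branch} at $p^*$ is $\alpha_{01}=b$. Then, $\alpha=T$ and equality holds throughout Equation \ref{eq:alpha}, so that $p(D_0=0)=p_{000}+T=1/2$. In other words, $p(D_0=1)$ is either $1/2$ or at most $1.1t$, and its identified set is not an interval.

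\section{Numerical Example}\label{sec:numerical}

The last two columns of Table \ref{tab:p} show $p^*$ for $t=0.2$. About half of the population is exposed, and the observed risks of $D$ are 0.80 among the exposed and 0.21 among the unexposed. The observed risk ratio is 3.89. With $m=0$ and $M=1$, JP's lower bound for $RR^{true}$ is 0.66. It makes no use of $Z$.

An analyst who uses $Z$ but not positivity obtains the lower bound $LB^a(p^*) \leq 1$. This bound is valid and arbitrarily sharp, and it suggests that confounding may explain the association away. However, under exposure positivity Equation \ref{eq:risks} gives $p(D_0=1) \leq 0.22$ and $p(D_1=1) \geq 0.76$, so that $RR^{true} \geq 3.45$. No numerical lower limit on the exposure probabilities is needed for this conclusion.

\section{Estimation from Finite Samples}\label{sec:estimation}

In practice, a bound is often estimated by evaluating it at the empirical distribution $\hat{p}_n$. For polynomial programs, consistency of this estimate has been argued through the continuous mapping theorem \citep[Proposition 5]{Duarte2026}. Our example shows that the continuity needed for such an argument is a real assumption, even at a positive distribution in the interior of the model.

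Specifically, the surface $\phi=0$ from Equation \ref{eq:phi} passes through $p^*$ and splits its neighbourhood in two. Nearly null effects are possible on one side, whereas only large effects are possible on the other. Theorem \ref{the:plugin} in Appendix A deduces that $LB^a(\hat{p}_n)$ is at most $\epsilon$ in about half of all large samples from $p^*$, and at least $1-3t$ in the other half. So, two studies of the same population disagree with probability tending to $1/2$ as they grow.

\section{Bounds for Other Causal Graphs}\label{sec:graphs}

The counterexample has two notable features: The outcomes are not joined by an arrow, and the exposure has two confounders. Both are essential.

Theorem \ref{the:complete} in Appendix A shows that $LB^a=LB^s$ if every two measured variables are joined by an arrow, whatever the confounding. Both of JP's graphs are of this kind. So, the bounds in JP's Theorems 1--3 are sharp whenever the observed data distribution is positive and all the observed conditional risks lie strictly between $m$ and $M$.

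The second feature leads to an exact characterization. The \emph{confounding structure} of a graph records the measured variables and the children of each confounder. Say that two measured variables are linked if they share a confounder. The \emph{districts} of $S \subseteq V$ are the connected components of $S$ under these links. The structure is \emph{quasi-Markovian} if every district of $V$ has a confounder that is a parent of all its members. Equivalently, no measured variable has two confounders, once each confounder whose children are among those of another has been merged into it \citep[see][for the term]{Zaffalon2020}. The usual instrumental variable and front-door graphs are examples.

Theorem \ref{the:structure} in Appendix A shows that a confounding structure guarantees $LB^a=LB^s$, for all arrows, levels and effects, if and only if it is quasi-Markovian. Sufficiency follows from convexity. For necessity, Section \ref{sec:second} handles the structures in which two members of a district are not linked. The remaining structures, such as three variables confounded in pairs, require a second counterexample.

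\section{Discussion}\label{sec:discussion}

We have shown that arbitrary sharpness and sharpness can lead to opposite conclusions about the presence of a causal effect. For quasi-Markovian structures and for complete graphs, the distinction can be ignored on $\PP$. There, a perturbation argument like JP's proves sharpness, and the bounds are continuous. Elsewhere, one should also check that the sharp bound is continuous, or construct positive models that reproduce the observed data distribution exactly.

Our results have some limitations. The distributions with a gap form a set of lower dimension, although a jump affects estimates at any distribution within sampling error of it. Our second counterexample is not explicit, and it uses ternary variables and positivity of all the mechanisms. Finally, Theorem \ref{the:structure} classifies confounding structures and not individual graphs. When the arrows are fixed too, we have two sufficient conditions but no characterization.

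\section*{Appendix A: Theorems}

We begin with a lemma saying that a positive model can follow any small change in the observed data distribution that the graph allows. It is related to the dimension theorem of \citet{Evans2018}, which is proven by perturbing the uniform distribution. We need to perturb an arbitrary positive model while controlling its moments, so we give a direct proof.

\begin{lemma}\label{lem:repair}
Let a positive model $\theta$ generate $p$, and let $p_n \to p$ where each $p_n$ is generated by some model. Then, for large $n$, there are positive models $\theta_n$ that generate $p_n$ and whose moments converge to those of $\theta$.
\end{lemma}

\begin{proof}
For any model and $S \subseteq V$, let
\[
Q_S(x)=\sum_u p(u) \prod_{v \in S} f_v(x_v|x_{\pa(v)},u).
\]
Then, $Q_V$ is the observed data distribution, $Q_S \geq Q_V$, and $Q_S$ is the product of $Q_C$ over the districts $C$ of $S$. Call $v \in S$ a sink of $S$ if it has no child in $S$. We use two identities of \citet{TianPearl2002}. If $v$ is a sink of $S$, then $Q_{S \setminus \{v\}}=\sum_{x_v} Q_S$. If $C$ is a district of $S$ and $Q_V>0$, then
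\[
Q_C=\prod_{v \in C} Q_{S_{\leq v}}/Q_{S_{<v}}
\]
where $S_{\leq v}$ and $S_{<v}$ are initial segments of $S$ in a topological order. Call a set reachable if it is obtained from $V$ by repeatedly deleting a sink or passing to a district. For reachable $S$, the identities express $Q_S$ as a continuous function of the positive distribution $Q_V$. Let $Q^n_S$ be the value of this function at $p_n$.

Start with $\theta_n=\theta$, and visit the non-empty reachable sets in order of non-decreasing size. At $S$, we modify $\theta_n$ so that $Q_S$ becomes $Q_S^n$, without changing $Q_{S'}$ for any $S'$ visited before. Each modification appends independent random signs to the confounders, and changes the mechanisms by amounts that tend to 0 uniformly. As the number of modifications does not depend on $n$, the models remain positive for large $n$, and their moments converge to those of $\theta$. The last set visited is $V$, so this will prove the lemma.

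Let $\Delta$ be $Q^n_S$ minus the current $Q_S$, so that $\Delta \to 0$. If $S$ has several districts, then they have been visited and $\Delta=0$. Otherwise, let $H$ be the set of sinks of $S$, and let $\pa(S)=\bigcup_{v \in S} \pa(v)$. Note that $\pa(S)$ contains $S \setminus H$ and is disjoint from $H$. The function $\Delta$ only depends on the coordinates in $H \cup \pa(S)$. It sums to 0 over $x_v$ for each $v \in H$, because $S \setminus \{v\}$ is empty or has been visited.

Label one level of each variable as 0, and let $a$ range over the configurations of $H \cup \pa(S)$ with $a_v \neq 0$ for all $v \in H$. Let $a'_v=0$ for $v \in H$, and let $a'_v$ be any level other than $a_v$ for $v \in S \setminus H$. Define
\[
\psi^a_v(x)=1\{x_{\pa(v)}=a_{\pa(v)}\} \big(1\{x_v=a_v\}-1\{x_v=a'_v\}\big).
\]
Since every $v \in S \setminus H$ is a parent of a member of $S$,
\[
\prod_{v \in S} \psi^a_v(x)=1\{x_{\pa(S)}=a_{\pa(S)}\} \prod_{v \in H} \big(1\{x_v=a_v\}-1\{x_v=0\}\big).
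\]
It follows that $\Delta=\sum_a \Delta(a) \prod_{v \in S} \psi^a_v$, because both sides sum to 0 over each coordinate in $H$, and they agree when none of these coordinates is 0.

We add the terms of this sum one at a time. Choose a spanning tree of the links in $S$. For each of its edges, append a new uniform sign in $\{-1,1\}$ to a confounder shared by the two ends. Let $\sigma_v$ be the product of the signs on the edges at $v$. Choose numbers $c_v$ with absolute value $|\Delta(a)|^{1/|S|}$ and product $\Delta(a)$, and replace $f_v$ by $f_v+c_v \sigma_v \psi^a_v$ for all $v \in S$. The new mechanisms still sum to 1. For $A \subseteq S$, the mean of $\prod_{v \in A} \sigma_v$ is 1 if $A$ is empty or $A=S$. Otherwise it is 0, because some edge has exactly one end in $A$. Therefore, $Q_S$ increases by exactly $\Delta(a) \prod_{v \in S} \psi^a_v$, and $Q_{S'}$ does not change unless $S \subseteq S'$. No set visited before contains $S$.
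\end{proof}

\begin{theorem}\label{the:general}
For every causal graph, every effect $\tau$ and every $p \in \PP$,
\begin{itemize}
\item[(i)] $LB^a(p)$ is the minimum of $\tau$ over all the models that generate $p$, and
\item[(ii)] $LB^a(p)=LB^s(p)$ if and only if $LB^s$, as a function on $\PP$, is continuous at $p$.
\end{itemize}
If $\tau$ is semialgebraic, then the distributions with $LB^a(p)<LB^s(p)$ form a nowhere dense subset of $\PP$ of lower dimension.
\end{theorem}

\begin{proof}
The minimum in (i) exists by compactness. Smoothing a minimizer shows that $LB^a(p)$ does not exceed it. Conversely, take positive models along which the observed data distribution tends to $p$ and $\tau$ tends to $LB^a(p)$. A subsequence of their moments converges to the moments of a model that generates $p$ and has $\tau=LB^a(p)$. This proves (i).

Applying Lemma \ref{lem:repair} to a positive model that nearly attains $LB^s(p)$ shows that $LB^s$ is upper semicontinuous. By definition, $LB^a(p)=LB^s(p)$ means that $LB^s$ is lower semicontinuous at $p$. This proves (ii).

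If $\tau$ is semialgebraic, then so is $LB^s$ by the Tarski--Seidenberg theorem. The discontinuities of a semialgebraic function form a nowhere dense semialgebraic subset of its domain, and such a subset has lower dimension \citep{Bochnak1998}.
\end{proof}

\begin{theorem}\label{the:gap}
Consider the graph to the right in Figure \ref{fig:graphs} with binary measured variables, and let $\tau=RD^{true}$. For all $0 \leq m<M \leq 1$ and $0<t \leq 1/4$, there is a distribution $p^{\dagger}(E,Z,D)$ such that
\begin{itemize}
\item[(i)] $p^{\dagger}$ and all the distributions near it belong to $\PP$,
\item[(ii)] some model that generates $p^{\dagger}$ has $\tau=0$, and
\item[(iii)] every model that generates $p^{\dagger}$ and satisfies exposure positivity has $\tau \geq (1-2.3t)(M-m)$.
\end{itemize}
In particular, $LB^a(p^{\dagger}) \leq 0$ and $LB^s(p^{\dagger}) \geq (1-2.3t)(M-m)$.
\end{theorem}

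\begin{proof}
First, let $m=0$, $M=1$ and $p^{\dagger}=p^*$. Section \ref{sec:second} proves (ii) and (iii). To prove (i), let $I=D \oplus E$, where $\oplus$ is addition modulo 2. Under $p^*$,
\[
\pi=p(I=1)=p_{001}+p_{011}+p_{100}+p_{110}=t+s(2-5t+ts)/4
\]
and, thus, $t<\pi<1/2$. Each cell with $I=1$ has probability at most $t/2$, and each cell with $I=0$ has probability at most $(1-t)/2$. By Equation \ref{eq:h},
\[
p(E=e,Z=0|I=i)+p(E=e,Z=1|I=1-i) \leq h(\pi)<1
\]
for all $e$ and $i$. So, the instrumental inequalities hold strictly at $p^*$, and hence at every $p'$ near it. By Appendix C, $p'(E,Z|I)$ arises from a positive distribution $\rho$ of the response types $(E_0,E_1,Z_0,Z_1)$. Construct a model as follows.
\begin{itemize}
\item Let $U$ be distributed as $p'(I)$, and let $W=(Z_0,Z_1)$ be distributed as under $\rho$.
\item Let $p(E=e|U=i,W=w)=\rho(E_i=e|w)$, which is positive.
\item Let $Z=Z_E$ and $D=U \oplus E$.
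\end{itemize}
This model generates $p'$. Now flip $Z$ and $D$ independently with a small probability $\eta>0$. The model becomes positive, and its observed data distribution changes by a linear map that tends to the identity as $\eta \to 0$. Given $p$ near $p^*$, choose $\eta$ small and let $p'$ be the preimage of $p$ under this map. This proves (i).

For general $m<M$, replace $f_D(1|e,u)$ by $m+(M-m)f_D(1|e,u)$. This is a bijection from the unrestricted models to the models with parameters $m$ and $M$. It preserves both kinds of positivity in both directions, and it multiplies $RD^{true}$ by $M-m$. Since $D$ has no children, it changes the observed data distribution by the invertible linear map that keeps $p(E,Z)$ and sends $p_{ez1}$ to $m \, p_{ez0}+M p_{ez1}$. Let $p^{\dagger}$ be the image of $p^*$.
\end{proof}

\begin{theorem}\label{the:plugin}
Let $\hat{p}_n$ be the empirical distribution of $n$ independent draws from the distribution $p^{\dagger}$ constructed above, and let $0<\epsilon<(1-3t)(M-m)$. Then, each of the events
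\[
LB^a(\hat{p}_n) \leq \epsilon \quad \text{and} \quad LB^a(\hat{p}_n) \geq (1-3t)(M-m)
\]
has probability tending to $1/2$.
\end{theorem}

\begin{proof}
By Theorem \ref{the:gap}, $\hat{p}_n \in \PP$ with probability tending to 1. First, let $m=0$ and $M=1$, and consider any sequence $p_n \to p^*$.

Suppose that $\phi(p_n)>0$ for all $n$. By Equations \ref{eq:a01} and \ref{eq:key}, every model that generates $p_n$ has $\alpha_{10}<b(p_n)$ for large $n$. Choose such a model that attains $LB^a(p_n)$. Any limit point of the resulting distributions of $(E,X_0,X_1)$ generates $p^*$ and satisfies Equations \ref{eq:indep} and \ref{eq:branch}. So, it satisfies Equation \ref{eq:risks}, and $\liminf LB^a(p_n) \geq 1-2.3t$.

Suppose instead that $\phi(p_n) \leq 0$ for all $n$. Moving mass from the cell $010$ to the cell $101$ increases $\phi$ at rate $p_{110}+g/2>0$. So, moving a suitable mass $\delta_n \geq 0$ with $\delta_n \to 0$ turns $p_n$ into a distribution $p'_n$ with $\phi=0$. We solve Equation \ref{eq:null} for $p'_n$.
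\begin{itemize}
\item The cells $000$ and $011$ determine $x+y$ and $xy$, and hence a solution $(x,y)$ near $(t,1/2)$. It satisfies $x(1-y)=T$.
\item The cell $110$ determines $r$ near $s$. The only positive solution of $\phi=0$ for $g$ is then $2Tr(1-r)$, as Equation \ref{eq:null} requires.
\item The cells $100$, $111$ and $001$ determine $\kappa_0$, $\kappa_1$ and $\gamma$.
\end{itemize}
These parameters converge to their values at $p^*$. So, they lie in $(0,1)$ for large $n$, and $RD^{true} \to 0$. Finally, switch $E$ from 1 to 0 on a part of the event $\{X_0=10,X_1=01\}$ with probability $\delta_n$. This is possible because the probability of the event tends to $ts^2/2$. The new model generates $p_n$ and has the same effect. Therefore, $\limsup LB^a(p_n) \leq 0$.

At $p^*$, moving mass from the cell $101$ to the cell $110$ changes $\phi$ at rate $b-p_{110} \neq 0$. Since $p^*$ is positive, the central limit theorem and the delta method show that $\sqrt{n} \, \phi(\hat{p}_n)$ converges to a centred normal distribution with positive variance. So, each of the two cases above occurs with probability tending to $1/2$. For general $m<M$, apply the same argument after composing $\phi$ with the inverse of the last linear map in the proof of Theorem \ref{the:gap}.
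\end{proof}

\begin{theorem}\label{the:complete}
If every two measured variables are joined by an arrow, then $LB^a=LB^s$ on $\PP$ for every effect.
\end{theorem}

\begin{proof}
Let a model $\theta$ generate $p \in \PP$. By Theorem \ref{the:general}, it suffices to approximate $\theta$ by positive models that generate $p$. Number the variables $1,\ldots,k$ in topological order, and let $q_i=p(\cdot|x_{<i})$. As $q_i$ is an average of the values of a mechanism of a positive model, it lies in the relative interior of $K_i$.

Let $\eta_i=\eta^{k+1-i}$ for a small $\eta>0$. We modify the mechanisms in order, changing the $i$-th by $O(\eta_i)$. At step $i$, let $r_i$ be the average of $f_i(\cdot|x_{<i},u)$ over the distribution of $u$ given $x_{<i}$ in the model as modified so far. Under $\theta$, this average is $q_i$. Since $p$ is positive, $r_i=q_i+O(\eta_{i-1})$. Replace $f_i$ by $(1-\eta_i)f_i+\eta_i g_i$, where
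\[
g_i=q_i+\frac{1-\eta_i}{\eta_i}(q_i-r_i)=q_i+O(\eta).
\]
For small $\eta$, $g_i$ lies in the relative interior of $K_i$, and so does the new mechanism. The new distribution of the $i$-th variable given $x_{<i}$ is $(1-\eta_i)r_i+\eta_i g_i=q_i$. So, the final model is positive, generates $p$, and converges to $\theta$ as $\eta \to 0$.
\end{proof}

\begin{theorem}\label{the:structure}
A confounding structure is quasi-Markovian if and only if $LB^a=LB^s$ on $\PP$ for every choice of acyclic arrows between the measured variables, numbers of levels, sensitivity parameters and effect.
\end{theorem}

\begin{proof}
\emph{Quasi-Markovian structures.} Merge the confounders of each district $C$ of $V$ into one. Each $K_v$ is a simplex. Following \citet{BalkePearl1997}, let a response type of $v$ assign a vertex of $K_v$ to each configuration of $\pa(v)$. Given $u$, the mechanism of $v$ is a mixture of response types: Draw the vertices independently according to their barycentric coordinates. The moments are linear in each mechanism. So, every model has the same moments as one in which the confounder of $C$ is the vector of response types of its members, with some distribution $\rho_C$. If the model is positive, then every $\rho_C$ is positive.

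Conversely, let every $\rho_C$ be positive. Consider the noise that independently replaces each response type by a uniform one with probability $\eta$. For small $\eta>0$, $\rho_C$ is the image under this noise of a distribution $\rho'_C$. Taking $\rho'_C$ as the distribution of the confounder, and including the noise in the mechanisms, gives a positive model with the same moments.

Now, let $(\rho_C)$ represent any model that generates $p \in \PP$, and let $(\rho^+_C)$ represent a positive one. Recall from the proof of Lemma \ref{lem:repair} that $p=\prod_C Q_C$, and that $p$ determines each $Q_C$. Since $Q_C$ is linear in $\rho_C$, the positive distributions $(1-\lambda)\rho_C+\lambda \rho^+_C$ generate $p$ for all $0<\lambda \leq 1$. Letting $\lambda \to 0$ and using Theorem \ref{the:general} gives $LB^s(p)=LB^a(p)$.

\emph{Reduction of the other structures.} Suppose that no confounder is a parent of all the members of some district. Then, the district contains a set $S$ of one of the following kinds.
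\begin{itemize}
\item[(a)] $S=\{Z,E,D\}$, where $E$ is linked to $Z$ and $D$, which are not linked to each other.
\item[(b)] $|S| \geq 3$, and every proper subset of $S$ has a common confounder but $S$ does not.
\end{itemize}
Indeed, if two members are not linked, then three consecutive members of a shortest path between them give (a). Otherwise, a minimal subset without a common confounder gives (b).

Take $m=0$ and $M=1$, draw arrows only within $S$, and consider distributions under which the other variables are uniform and independent of $S$. These other variables have no children. Dropping them and merging redundant confounders turns any model into a model for $S$. Conversely, any model for $S$ extends by giving them uniform mechanisms. Both operations preserve positivity and the moments within $S$. By Theorem \ref{the:general}, it thus suffices to find a gap when $V=S$. Theorem \ref{the:gap} does so in case (a).

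\emph{A graph for case (b).} Write $S=\{E,D,C_1,\ldots,C_k\}$ with $k \geq 1$. Give each variable the levels $\{0,1,2\}$, let $E \rightarrow D$ be the only arrow, and let $\tau=p(D_0=1)$. For each $v \in S$, there is one confounder $U_v$, with children $S \setminus \{v\}$. Write $A=(U_{C_1},\ldots,U_{C_k})$, $W=U_D$ and $B=U_E$. Then, $E$ has parents $(A,W)$ and $D$ has parents $(E,A,B)$.

We first show that every positive distribution $p$ belongs to $\PP$. Only $E$ has a child, so we can add noise to the other variables at the end, as in the proof of Theorem \ref{the:gap}. Hence, it suffices to generate each positive $p$ with a positive mechanism for $E$. Let $E$ be a slightly noisy copy of a ternary $W$, with $p(W)$ chosen to give the required $p(E)$. The matrix $\Gamma(e,w)=p(W=w|E=e)$ is then close to the identity. Let $B$ contain $R=(R_0,R_1,R_2)$, whose components are independent with $R_e \sim p(D|E=e)$, and let $D=R_E$. Using further randomness in $B$, draw $(C_1,\ldots,C_k)$ given $W=w$ and $R=r$ from
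\[
\sum_e \Gamma^{-1}(w,e) \, p(c_1,\ldots,c_k|E=e,D=r_e).
\]
This is a distribution when the noise is small. Since $R \ci (W,E)$, the distribution of $(C_1,\ldots,C_k)$ given $E=e$ and $R=r$ is its average with weights $\Gamma(e,w)$. This equals $p(c_1,\ldots,c_k|E=e,D=r_e)$, as required.

\emph{Two separate explanations.} For $0<a<1$, define a distribution $p_a$ as follows. Let $C_1=\cdots=C_k=D$, where $D$ takes the values $0,1,2$ with probabilities $1/4,1/2,1/4$. Let $E \neq D$, with $p(E=1|D=0)=a$, and with the two possible values of $E$ equally likely when $D \neq 0$. We claim that every model that generates $p_a$ has $\tau=2/3$, or else $a=1/2$ and $\tau=1/2$.

To see it, make the mechanisms deterministic by moving their randomness into the confounders. The variables $C_1,\ldots,C_k$ and $D$ then agree for every joint value of the confounders. Since $C_i$ does not depend on $U_{C_i}$, their common value is a function $c(W,B)$. Let $J$ be the random function $c(W,\cdot)$. Fix any value of $A$. If $w$ and $w'$ then give the same value of $E$, they give the same value of $D$ for every value of $B$, and so $c(w,\cdot)=c(w',\cdot)$. Hence, $J$ takes at most three values. Moreover, $E \ci D | J$, because $D$ is a function of $(J,B)$ and $B \ci (A,W)$.

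Therefore, the support of $(E,D)$ is a union of at most three rectangles, one for each value of $J$. This support consists of the six off-diagonal cells of a $3 \times 3$ table, the pattern of the prime non-negative matrices of \citet{Richman1974}. A rectangle that avoids the diagonal has at most two cells. So, there are three disjoint rectangles, each being the off-diagonal part of a row or column. Row $e$ and column $d$ overlap in this part unless $e=d$, so the rectangles are all rows or all columns. In other words, $E$ or $D$ is a function of $J$ and, thus, of $W$. Note also that $D_e$ is a function of $(A,B)$, so that $D_e \ci W$.
\begin{itemize}
\item If $E$ is a function of $W$, then $\tau=p(D=1|E=0)=2/3$.
\item If $D$ is a function of $W$, then consistency gives
\[
p(D_e=d)=p(D_e=d|D=d) \geq p(E=e|D=d).
\]
Both sides sum to 3 over $e$ and $d$, so equality always holds. Taking $e=0$ and $d=1$ gives $\tau=1/2$. Summing over $d$ for $e=1$ gives $1=a+1/2$.
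\end{itemize}
This proves the claim. The second case does occur: Let $W \sim p_{1/2}(D)$, let $A$ contain a uniform sign $\sigma$, and let $E=W+\sigma$, $D=E-\sigma$ and $C_i=W$, with arithmetic modulo 3.

\emph{The gap in case (b).} By the claim and compactness, there is an open ball $N$ around $p_{1/2}$ such that no model that generates a distribution in $N$ has $\tau=7/12$. Let $F$ be the compact set of distributions generated by models with $\tau \leq 7/12$. Smoothing the last model shows that $N$ contains a positive distribution in $F$. It also contains a positive distribution outside $F$, because $F$ is closed and $p_a \notin F$ for $a \neq 1/2$. The segment between the two lies in $N \cap \PP$, and it contains some $p \in F$ that is a limit of points $p_n \notin F$ of the segment.

By Theorem \ref{the:general} and the choice of $N$, we have that $LB^a(p)<7/12$. If a positive model with $\tau<7/12$ generated $p$, then Lemma \ref{lem:repair} would give $p_n \in F$ for large $n$, which is a contradiction. Therefore, $LB^s(p) \geq 7/12>LB^a(p)$.
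\end{proof}

\section*{Appendix B: JP's Sensitivity Analysis}

For the graph to the left in Figure \ref{fig:graphs}, \citet{Pena2022} lets $M$ and $m$ be the largest and smallest values of $p(D=1|E=e,U=u)$, or conservative estimates of them. Since $p(D_e=1|E=1-e)$ is an average of such values,
\[
p(E=1-e) \, m \leq p(D_e=1)-p(D=1,E=e) \leq p(E=1-e) \, M.
\]
JP's bounds for $RR^{true}$ and $RD^{true}$ combine opposite ends of these intervals for $e=0$ and $e=1$. In particular, the interval for $RD^{true}$ has width $M-m$. The same argument applies to the graph to the right in the figure, with or without positivity. JP's Theorems 1--3 prove arbitrary sharpness for the risk ratio and risk difference in the left graph, and for the natural direct effect when an unconfounded mediator is added to it.

\section*{Appendix C: Pearl's Instrumental Inequalities}

Let $I$, $E$ and $Z$ be binary. There is a distribution $\rho$ of binary variables $(E_0,E_1,Z_0,Z_1)$ with
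\[
p(E=e,Z=z|I=i)=\rho(E_i=e,Z_e=z)
\]
for all $e$, $z$ and $i$ if and only if
\[
p(E=e,Z=0|I=i)+p(E=e,Z=1|I=1-i) \leq 1
\]
for all $e$ and $i$ \citep{Pearl1995,Bonet2001}. If $p(E,Z|I)$ is positive and the inequalities are strict, then $\rho$ can be chosen positive. To see it, write $p(E,Z|I)$ as a mixture of the uniform distribution, with a small positive weight, and a conditional distribution that still satisfies the inequalities. The former arises from the uniform $\rho$.

\end{document}
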